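# Retrieval dynamics of the spherical Hopfield model at all loads and temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-time behaviour of Langevin dynamics in the spherical Hopfield model with a quartic term and extensively many Gaussian patterns. At every load and temperature, the macroscopic dynamics started from a pattern retrieves it if and only if the replica equations have a retrieval solution. For $T\le1$, every cue that is independent of the other patterns and has overlap above the unstable replica solution is retrieved as well. Strictly below the retrieval line, a network of $N$ neurons keeps the retrieved pattern for a time exponential in $N$. Strictly above it, at positive temperature, the network loses all its overlaps in a bounded time from any initial state. Below the line there are finitely many critical cue overlaps, and at low temperature exactly one. Below the spin-glass temperature a failed retrieval ages, and its overlap decays as $t^{-3/4}$.

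## 1 Introduction

Spherical spins have given some of the few complete solutions of glassy dynamics. For a quadratic Hamiltonian the Lagrange multiplier is fixed by a linear Volterra equation. This yields aging in the spherical spin glass [1, 2] and the dynamics of spiked matrix models [3], whose mixing times have also been studied recently [4]. Once that equation is nonlinear, one can still find its stationary solutions, but it is much harder to decide which of them a given initial state reaches. Cugliandolo and Dean pointed out this matching problem already for an external field [5].

For an associative memory the matching problem is the question of retrieval. Since Amit, Gutfreund and Sompolinsky [6], the capacity has been read off from the existence of a retrieval solution of the static equations. Rigorous static results for binary neurons include extensive barriers at small load [7] and, recently, the free energy [8]. They do not say where a cue goes. That question has mostly been treated by approximate closures and numerical integration [9, 10].

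Bollé, Nieuwenhuizen, Pérez Castillo and Verbeiren [11] introduced a spherical Hopfield model in which a quartic term creates a retrieval phase. They computed its boundary $T_R(\alpha)$ with replicas and derived closed dynamical equations. They recovered the statics from these equations by assuming time-translation invariance, and supported the picture numerically.

Here we prove that $T_R(\alpha)$ is the dynamical boundary along its whole length, and we describe the basins of attraction. We know of no earlier proof of this. A free-energy argument alone cannot give it. At $T>0$ the pattern itself has infinite free energy, while the barrier protecting the retrieval state vanishes at $T_R$. The main new step is a comparison principle (Lemma 3). It writes the nonlinear trajectory as a positive superposition of linear ones, restarted from the pattern at all earlier times, and controls the thermal noise by a triangle inequality.

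Section 2 states the model and the results. Section 3 treats the free energy and Section 4 the macroscopic dynamics. Section 5 concerns basins of attraction, Section 6 returns to the finite network, and Section 7 concludes.

## 2 The model and the results

Let $\xi_i^\mu$ be independent standard Gaussians, with $i\le N$, $\mu\le p$ and $p/N\to\alpha>0$. Fix $u_0>0$. On the sphere $|\sigma|^2=N$ the Hamiltonian of [11] is
$$\mathcal H=-\frac12\sum_{i\ne j}J_{ij}\sigma_i\sigma_j-\frac{u_0N}4\sum_\mu(m^\mu)^4,\qquad J_{ij}=\frac1N\sum_\mu\xi_i^\mu\xi_j^\mu,\qquad m^\mu=\frac{\xi^\mu\cdot\sigma}N .$$
We run Langevin dynamics on this sphere at temperature $T\ge0$. Put
$$\gamma=\alpha^{-1/2},\quad u=\gamma u_0,\quad \tau=\gamma T,\quad x=\sigma/\sqrt N,\quad e_\mu=\xi^\mu/\sqrt N,$$
$$A=\gamma(J-\operatorname{diag}J-I),\qquad h(x)=\sum_\mu\langle e_\mu,x\rangle^3e_\mu .$$
With time measured in units of $\gamma$, the Itô equation is
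$$dx=[(A-z(x))x+uh(x)]\,dt+dW+dW',\qquad z(x)=\langle x,Ax+uh(x)\rangle+\tau. \tag{1}$$
Here $W$ is $\sqrt{2\tau/N}$ times a standard Brownian motion, independent of the patterns and the initial state, and $dW'=-x\langle x,dW\rangle+\tau x\,dt/N$.

A *cue of overlap* $m_0\in(0,1]$ is an initial state such that $(x(0),\xi^1)$ is independent of the other patterns and $m^1(0)\to m_0$ in probability. The normalized pattern is a cue of overlap 1.

**Static solutions.** For $0<r\le1$ define
$$z_r=r+\frac1r,\qquad q_r=1-\frac{\tau r}{1+\gamma r},\qquad M_r^2=(1-r^2)q_r .$$
Substituting $\chi=r/(r+\sqrt\alpha)$ for the susceptibility turns the retrieval equations of [11] into $q=q_r$, $m=M_r$ and $urM_r^2=1$. For $r<1$, the quantity $urM_r^2-1$ is a positive multiple of $\Theta(r)-T$, where
$$\Theta(r)=\Big(1+\frac{\sqrt\alpha}r\Big)\Big(1-\frac{\sqrt\alpha}{u_0r(1-r^2)}\Big).$$
The retrieval line is therefore
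$$T_R(\alpha)=\max_{0<r<1}\Theta(r).$$
It is positive exactly when $\alpha<4u_0^2/27$.

As functions of $1/r$, the first factor of $\Theta$ is linear and the second is strictly concave. So $\Theta$ is strictly log-concave in $1/r$ where it is positive. For $0\le T<T_R$ the equation $\Theta=T$ thus has exactly two roots $r_+<r_-$, both simple. They merge at $T=T_R$. Write $m_\pm=M_{r_\pm}$, so that $m_-\le m_+$, and set
$$m_\sharp=m_-\quad\text{if }T\le1,\qquad m_\sharp=\sqrt{q_{r_-}}\quad\text{if }T>1 .$$
In both cases $m_\sharp<1$. If $u_0\le1$, which includes the choice $u_0=1$ of [11], then $T_R<1$ and only the first case occurs.

**Macroscopic equations.** Let $\Delta$ be the adjacency operator of the half-line $\{0,1,2,\dots\}$. Let $\delta_0$ be the first basis vector of $\ell^2$ and $P$ the projection on it. The spectral measure $\rho_a$ of $\Delta+aP$ at $\delta_0$ is
$$\rho_a(d\lambda)=\frac{\sqrt{(4-\lambda^2)_+}}{2\pi(1-a\lambda+a^2)}\,d\lambda,\quad\text{plus an atom of mass }1-a^{-2}\text{ at }a+\frac1a\text{ if }|a|>1. \tag{2}$$
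Thus $\rho_0$ is the semicircle law, and $\rho:=\rho_{-\gamma}$ is a shifted and rescaled Marchenko–Pastur law. For $r<1$,
$$\int\frac{d\rho_0}{z_r-\lambda}=r,\qquad\int\frac{d\rho_0}{(z_r-\lambda)^2}=\frac{r^2}{1-r^2},\qquad\int\frac{\tau\,d\rho}{z_r-\lambda}=1-q_r. \tag{3}$$

Lemma 4 shows that, from a cue, the limit $N\to\infty$ is described by a vector $y(t)\in\ell^2$ and a function $v(t,\lambda)$ on $\operatorname{supp}\rho$:
$$\begin{gathered}\dot y=(\Delta-z)y+uy_0^3\delta_0,\qquad \dot v=2(\lambda-z)v+2\tau,\\ z=\langle y,\Delta y\rangle+uy_0^4+\int\lambda v\,d\rho+\tau,\qquad y(0)=m_0\delta_0,\quad v(0)=1-m_0^2 .\end{gathered} \tag{4}$$
Here $y$ is the signal in the Lanczos basis generated by the pattern, and $v$ is the noise in the eigenmode $\lambda$. The limiting overlap is $m(t)=y_0(t)$. For $t\ge s$, the limit of $\langle x(t),x(s)\rangle$ is
$$C(t,s)=\langle y(t),y(s)\rangle+\int e^{\lambda(t-s)-\int_s^tz}\,v(s,\lambda)\,d\rho. \tag{5}$$

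**Theorem 1.** *Let $\alpha,u_0>0$, $T\ge0$ and $0<m_0\le1$.*

*(a) The limit $m_\infty=\lim_{t\to\infty}m(t)$ exists. It is $0$ if $T>T_R$, and lies in $\{0,m_-,m_+\}$ if $T\le T_R$.*

*(b) If $T\le T_R$ and $m_0>m_\sharp$, then $m_\infty=m_+$. If moreover $m_0=1$, then $m(t)>m_+$ at all times.*

*(c) If $m_\infty=m_+$, then with $r=r_+$,*
$$\lim_{s\to\infty}C(s+t,s)=q_r+\tau\int\frac{e^{-(z_r-\lambda)t}}{z_r-\lambda}\,d\rho .$$
*If $m_\infty=0$ and $T<1+\sqrt\alpha$, then $t^{3/4}m(t)$ has a finite positive limit, and for $\vartheta>1$,*
$$\lim_{s\to\infty}C(\vartheta s,s)=\Big(1-\frac T{1+\sqrt\alpha}\Big)\Big(\frac{2\sqrt\vartheta}{1+\vartheta}\Big)^{3/2}.$$

*(d) If $T<T_R$, the set $Z=\{m_0:m_\infty=m_-\}$ is finite and nonempty. The outcome $m_\infty$ is constant on each component of $(0,1]\setminus Z$, and is zero on the first. For each $\alpha<4u_0^2/27$ there is $T_0>0$ such that $Z$ is a single point for $0\le T<T_0$.*

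**Theorem 2.** *(a) Start from a cue of overlap $m_0$. Assume either that $T<T_R$ and $m_\infty=m_+$, or that $T>0$ and $m_\infty=0$. For every $\varepsilon>0$ there is $c>0$ such that, with probability tending to one,*
$$\sup_{0\le t\le e^{cN}}\ \max_\mu|m^\mu(t)-m(t)\delta_{\mu1}|\le\varepsilon .$$

*(b) Let $T>\max(T_R,0)$ and $\varepsilon>0$. There are $\ell,c>0$ such that, for almost every realization of the patterns and all large $N$,*
$$\sup_{x(0)}\ \sup_{t\ge\ell}\ \mathbb P_{x(0)}\Big(\sup_{t\le s\le t+1}\max_\mu|m^\mu(s)|>\varepsilon\Big)\le e^{-cN}.$$

## 3 Thermodynamic properties

We need three facts about random matrices. Almost surely, for every continuous $\varphi$:

- **(R1)** $\|A\|,\|J\|\le C$ for large $N$, and $\limsup\max\operatorname{spec}A\le2$.
- **(R2)** $\max_{\mu,\nu}\big|\langle e_\mu,\varphi(A)e_\nu\rangle-\delta_{\mu\nu}\int\varphi\,d\rho_0\big|\to0$.
- **(R3)** $N^{-1}\operatorname{tr}\varphi(A)\to\int\varphi\,d\rho$.

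These follow from [12, Theorems 2.4 and 2.10], applied to the Gram matrix $\Sigma=(\langle e_\mu,e_\nu\rangle)$. By those theorems and Borel–Cantelli, the largest eigenvalue of $\Sigma$ tends to $(1+\sqrt\alpha)^2$. Its resolvent at a fixed nonreal point converges, uniformly over all entries, to the Marchenko–Pastur Stieltjes transform times the identity. To deduce (R1)–(R3), use $\|\operatorname{diag}J-\alpha I\|\to0$ and $\langle e_\mu,\varphi(J)e_\nu\rangle=(\Sigma\varphi(\Sigma))_{\mu\nu}$. Multiplying the Marchenko–Pastur law by its variable gives a semicircle.

For a vector $X$ we also write $m^\mu=\langle e_\mu,X\rangle$. By (R1), on bounded sets,
$$\sum_\mu(m^\mu)^2\le C,\qquad |h(X)-h(X')|\le C\max_\mu|\langle e_\mu,X-X'\rangle|. \tag{6}$$
By (R2),
$$\langle h(X),\varphi(A)h(X)\rangle=\sum_\mu(m^\mu)^6\int\varphi\,d\rho_0+o(1). \tag{7}$$

A *state* is a pair $(X,v)$ with $v\ge0$ and $|X|^2+\int v\,d\rho=1$. The following deterministic *flow* preserves states:
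$$\dot X=(A-z)X+uh(X),\qquad\dot v=2(\lambda-z)v+2\tau,\qquad z=\langle X,AX+uh(X)\rangle+\int\lambda v\,d\rho+\tau. \tag{8}$$
System (4) is the case $A=\Delta$ with the single pattern $e_1=\delta_0$. It satisfies (R1) and (R2) exactly, so this section applies to it too.

Define the free energy
$$\mathcal F=-\frac12\langle X,AX\rangle-\frac u4\sum_\mu(m^\mu)^4-\frac12\int(\lambda v+\tau\ln v)\,d\rho .$$
Terms with a factor $\tau$ are omitted when $\tau=0$. Differentiating and using the constraint gives
$$\dot{\mathcal F}=-\mathcal D,\qquad\mathcal D=|\dot X|^2+\int\frac{\dot v^2}{4v}\,d\rho,\qquad\int|\dot v|\,d\rho\le2\sqrt{\mathcal D}. \tag{9}$$
Since $|z|\le C$, we have $v\ge c\tau$ for $t\ge1$. Hence $|\mathcal F|\le C$ for $t\ge1$, and
$$\int_1^\infty\mathcal D\,dt\le C\quad\text{uniformly in the initial state.} \tag{10}$$

For any number $z$, the constraint gives
$$\mathcal F=\frac12\langle X,(z-A)X\rangle-\frac u4\sum_\mu(m^\mu)^4+\Big[\frac12\int\big((z-\lambda)v-\tau\ln v\big)\,d\rho-\frac z2\Big]. \tag{11}$$
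For $z\ge2$ the bracket is smallest at $v=\tau/(z-\lambda)$. Call its minimum $\phi(z)$. By (3), $\phi'(z_r)=-q_r/2$.

Let $r_0=\sup\{r\le1:q_r>0\}$. Then $M_r$ decreases from 1 to 0 on $(0,r_0]$. Define $f$ on $[0,1)$ by
$$f(M_r)=\frac{M_r^2}{2r}-\frac u4M_r^4+\phi(z_r),\qquad\text{so that}\qquad f'(M_r)=\frac{M_r}r\big(1-urM_r^2\big).$$
For $T<T_R$, the function $f$ increases on $(0,m_-)$, decreases on $(m_-,m_+)$ and increases afterwards. Also $f''(m_-)<0$.

**Lemma 1.** *Take a sequence of states with $v\ge c\tau$, $\mathcal D\to0$, $z\to z_*$ and $\max_\mu|m^\mu|\to\bar m$.*

*(i) If $\bar m>0$, then $r=1/(u\bar m^2)<1$, $z_*=z_r$ and $T\le\Theta(r)$. Every nonzero limit point of $|m^\mu|$, along any choice of indices, equals $\bar m$. If the second largest $|m^\mu|$ tends to zero, then $T=\Theta(r)$, $\bar m=M_r$ and $\mathcal F\to f(\bar m)$.*

*(ii) If $\bar m=0$ and $T>0$, then $\mathcal F\to f(0)$.*

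*Proof.* By (9),
$$(z_*-A)X=uh(X)+o(1),\qquad(z_*-\lambda)v\to\tau\ \text{ in }L^1(\rho). \tag{12}$$

(i) Suppose that $m^\mu\to\hat m\ne0$ along some indices. Let $U_k$ be the orthonormal polynomials of $\rho_0$, so that $\lambda U_k=U_{k+1}+U_{k-1}$. Along a subsequence, $\langle U_k(A)e_\mu,X\rangle\to y_k$ for every $k$. By (R2) and Bessel's inequality, $y\in\ell^2$. By (12), (R2) and (6),
$$(z_*-\Delta)y=u\hat m^3\delta_0 .$$
A nonzero square-summable solution of this recursion has $y_k=\hat mr^k$ and $z_*=r+1/r$, with $0<|r|<1$. The equation at $k=0$ gives $u\hat m^2=1/r$. Thus $r>0$, $z_*>2$, and $z_*$ determines $|\hat m|$.

We may now invert (12). Equations (3) and (7) give
$$q_r=\lim|X|^2=\frac{u^2r^2}{1-r^2}\lim\sum_\mu(m^\mu)^6\ge\frac{\bar m^2}{1-r^2}.$$
This says $T\le\Theta(r)$, and equality holds if only one overlap survives. In that case $\langle X,(z_*-A)X\rangle\to u\bar m^4=\bar m^2/r$. Also $v\to\tau/(z_*-\lambda)$ in $L^1$. Together with $v\ge c\tau$, formula (11) gives $\mathcal F\to f(\bar m)$.

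(ii) Since $v\ge0$, (12) forces $z_*\ge2$ and $v\to\tau/(z_*-\lambda)$ in measure. By (6), $h(X)\to0$. If $z_*=z_r>2$, then $X\to0$, so $q_r=0$. If $z_*=2$, Fatou's lemma gives $q_1\ge0$. In both cases $z_*=z_{r_0}$.

The functions $\ln v$ are uniformly integrable, because $v\ge c\tau$ and $\int v\,d\rho\le1$. Hence (11) tends to $\phi(z_{r_0})=f(0)$. ∎

**Lemma 2.** *Let $m_*=0$, or let $m_*=m_+$ with $T<T_R$. Put $d(X)=\max_\mu|m^\mu-m_*\delta_{\mu1}|$. For every sufficiently small $\varepsilon>0$,*
$$\liminf_{N\to\infty}\ \inf_{d(X)=\varepsilon}\mathcal F>f(m_*).$$

*Proof.* Write $R=(z_r-A)^{-1}$ for $r<r_0$.

First let $m_*=0$. Since $\sum_\mu(m^\mu)^4=\langle h(X),X\rangle$, Cauchy–Schwarz and (7) give
$$\Big(\sum_\mu(m^\mu)^4\Big)^2\le\Big(\varepsilon^2\sum_\mu(m^\mu)^4+o(1)\Big)\langle X,(z_r-A)X\rangle .$$
Also $\sum_\mu(m^\mu)^4\ge\varepsilon^4$. If $u\varepsilon^2\le1$, then (11) yields $\mathcal F\ge\phi(z_r)+\varepsilon^2/4-o(1)$. Let $r\uparrow r_0$.

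Now let $m_*=m_+$. Choose $r$ with $M_r=m^1$, and put $X'=X-m^1Re_1/\langle e_1,Re_1\rangle$. Then
$$\langle X,(z_r-A)X\rangle=\frac{(m^1)^2}r+\langle X',(z_r-A)X'\rangle+o(1).$$
By (R2), $m^\mu=\langle e_\mu,X'\rangle+o(1)$ uniformly for $\mu\ne1$. Therefore $\sum_{\mu\ne1}(m^\mu)^4\le C\varepsilon^2|X'|^2+o(1)$. For small $\varepsilon$, (11) gives
$$\mathcal F\ge f(m^1)+c|X'|^2-o(1).$$
If $d(X)=\varepsilon$, then either $|m^1-m_+|=\varepsilon$ or $|X'|\ge\varepsilon-o(1)$. Each case gives the claim. ∎

On the half-line the last computation has no error terms, so
$$\mathcal F\ge f(m)\qquad(0<m<1). \tag{13}$$

## 4 Macroscopic dynamics

### 4.1 The stationary limit

The equation $\dot y=(\Delta+um^2P-z)y$ has nonnegative off-diagonal coefficients. Hence $y\ge0$ and $m>0$.

Let $t_n\to\infty$. By (9) and (10), both $m$ and $z$ vary by $o(1)$ on $[t_n,t_n+1]$, and this interval contains a time at which $\mathcal D=o(1)$. By Lemma 1, every nonzero limit point of $m(t)$ is $m_+$ or $m_-$. The set of limit points is connected, which proves Theorem 1(a).

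If $m_\infty=M_r>0$, the same argument gives $z(t)\to z_r>2$. The first two equations of (4) then give
$$y(t)\to(M_rr^k)_{k\ge0}\ \text{ in }\ell^2,\qquad v(t)\to\frac\tau{z_r-\lambda}\ \text{ uniformly.} \tag{14}$$
Substitution in (5) proves the first part of Theorem 1(c).

### 4.2 A comparison principle

Fix $r\in(0,1]$ and put
$$E_a(t)=e^{t(\Delta+aP-z_r)},\qquad g_a(t)=\langle\delta_0,E_a(t)\delta_0\rangle .$$
The entries of $E_a(t)$ are nonnegative and increase with $a$. With $*$ denoting convolution on $[0,t]$, Duhamel's formula gives
$$g_b-g_a=(b-a)\,g_a*g_b. \tag{15}$$

As in [1, 2], we absorb the multiplier into a normalization. Set
$$\Gamma(t)=m_0^{-2}\exp\Big(2\int_0^t(z-z_r)\Big),\qquad w=\sqrt\Gamma\,y,\qquad\beta=um^2,\qquad\kappa=m_0^{-2}-1 .$$
Then
$$\dot w=(\Delta+\beta P-z_r)w,\qquad w(0)=\delta_0,\qquad m=w_0/\sqrt\Gamma. \tag{16}$$
Solving for $v$ turns the constraint into
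$$\Gamma=|w|^2+\kappa K+2\tau K*\Gamma,\qquad K(t)=g_{-\gamma}(2t). \tag{17}$$
From now on let $a=\tau-\gamma=\gamma(T-1)$ and $L(t)=g_a(2t)$. By (15), $L=K+2\tau K*L$. So (17) is solved by
$$\Gamma(t)=\|(\sqrt\kappa,w)\|_t^2,\qquad\|(k,w)\|_t^2:=k^2L(t)+|w(t)|^2+2\tau\int_0^tL(t-s)|w(s)|^2\,ds. \tag{18}$$
Since $L>0$, this is a seminorm on pairs consisting of a number and a path.

**Lemma 3.** *Let $r<1$ satisfy $T\le\Theta(r)$. Assume either that $m_0^2\ge q_r$, or that $T\le1$ and $m_0>M_r$. Then $m(t)>M_r$ for all $t\ge0$.*

*Proof.* Put $b=1/r$. Let $w^s(t)=E_b(t-s)\delta_0$ for $t\ge s$, and $w^s(t)=0$ for $t<s$.

*Step 1: an inequality for the kernels.* Let $\psi=w^0$ and $\zeta_k=r\psi_k-\psi_{k+1}$. Because $rb=1$, the boundary term cancels and $\dot\zeta=(\Delta-z_r)\zeta$. Hence $\zeta(t)=rE_0(t)\delta_0\ge0$. As $\psi\ge0$,
$$\zeta_k^2\le\zeta_k(r\psi_k+\psi_{k+1})=r^2\psi_k^2-\psi_{k+1}^2 .$$
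Summing over $k$, with $|\psi(t)|^2=g_b(2t)$, gives
$$(1-r^2)g_b(2t)+r^2g_0(2t)\le g_b(t)^2. \tag{19}$$

*Step 2: the linear model.* We have $q_r=(b-a)/(b+\gamma)>0$, so $\tau/(b-a)=1/q_r-1$. By (15), (18) and (19),
$$\begin{aligned}\|(\sqrt\kappa,w^0)\|_t^2&=\frac{g_b(2t)}{q_r}+\Big(\frac1{m_0^2}-\frac1{q_r}\Big)L(t)\\&\le\frac{g_b(t)^2}{M_r^2}+\Big[\Big(\frac1{m_0^2}-\frac1{q_r}\Big)L(t)-\frac{r^2}{M_r^2}\,g_0(2t)\Big].\end{aligned}$$
If $m_0^2\ge q_r$, the square bracket is negative. If $T\le1$, then $a\le0$ and $L(t)\le g_0(2t)$. The bracket is then at most $(m_0^{-2}-M_r^{-2})L(t)$, which is negative for $m_0>M_r$.

The same computation applies with $m_0=1$ and a shifted origin of time. Therefore
$$\|(\sqrt\kappa,w^0)\|_t<\frac{g_b(t)}{M_r},\qquad\|(0,w^s)\|_t<\frac{g_b(t-s)}{M_r}\quad(s\le t). \tag{20}$$

*Step 3: superposition.* Initially $m_0>M_r$. Suppose that $t$ is the first time at which $m(t)=M_r$. On $[0,t]$ we have $\beta\ge uM_r^2\ge b$. By (16),
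$$w=w^0+\int_0^t\pi(s)\,w^s\,ds\quad\text{on }[0,t],\qquad\pi=(\beta-b)w_0\ge0 .$$
The triangle inequality and (20) give
$$\sqrt{\Gamma(t)}<\frac1{M_r}\Big(g_b(t)+\int_0^t\pi(s)g_b(t-s)\,ds\Big)=\frac{w_0(t)}{M_r}.$$
Thus $m(t)>M_r$, a contradiction. ∎

*Proof of Theorem 1(b).* If $T<T_R$, choose $r\in(r_+,r_-)$ so close to $r_-$ that Lemma 3 applies. Then $m_\infty\ge M_r>m_-$, so $m_\infty=m_+$ by part (a). If $T=T_R$, or if $m_0=1$, apply the lemma with $r=r_+$. ∎

### 4.3 Failed retrieval

Take $r=1$ and write $g=g_0$. By (2),
$$g(t)\sim(4\pi)^{-1/2}t^{-3/2},\qquad g_c(t)\sim\frac{g(t)}{(1-c)^2}\quad(c<1). \tag{21}$$

Weak cues always fail. As long as $\beta\le1/2$, we have $w_0\le g_{1/2}$ and $\Gamma\ge\kappa K$. By (21) this gives $m^2\le C/\kappa$, with $C$ independent of $T$. For small $m_0$, therefore, $\beta$ never reaches $1/2$. Since $um_\pm^2>1$, it follows that $m_\infty=0$.

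*End of the proof of Theorem 1(c).* Suppose that $m_\infty=0$ and $T<1+\sqrt\alpha$, so that $a<1$. By (16),
$$w(t)=E_0(t)\delta_0+\int_0^t\beta(s)w_0(s)E_0(t-s)\delta_0\,ds .$$
We have $\beta\to0$ and $g*g\le Cg$. Splitting the integral at a large fixed time gives $\sup_{[0,t]}w_0/g\le C'+\frac12\sup_{[0,t]}w_0/g$. So $w_0/g$ is bounded.

Put $B=1+\int_0^\infty\beta w_0$. Use dominated convergence on $[0,t/2]$, and the bound $\beta w_0=o(t^{-3/2})$ on $[t/2,t]$. Since $\langle E_0(t)\delta_0,E_0(s)\delta_0\rangle=g(t+s)$, we obtain
$$w_0(t)\sim Bg(t),\qquad|w(t)-BE_0(t)\delta_0|=o(t^{-3/4}).$$

If two bounded functions satisfy $f_i\sim c_it^{-3/2}$, the same splitting shows $f_1*f_2\sim(c_1\int f_2+c_2\int f_1)t^{-3/2}$. Thus (18) gives $\Gamma(t)\sim Dg(2t)$ for some $D>0$. This proves the law for $m=w_0/\sqrt\Gamma$.

Now insert these asymptotics into (17). Since $2\tau\int K=1-q_1$,
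$$q_1D=B^2+\frac{\kappa+2\tau\int_0^\infty\Gamma}{(1+\gamma)^2}.$$
For $t=\vartheta s$ and $s\to\infty$, formula (5) becomes
$$\sqrt{\Gamma(t)\Gamma(s)}\,C(t,s)=\langle w(t),w(s)\rangle+\kappa K\big(\tfrac{t+s}2\big)+2\tau\int_0^sK\big(\tfrac{t+s}2-s'\big)\Gamma(s')\,ds'\sim q_1D\,g(t+s).$$
Dividing, and using $q_1=1-T/(1+\sqrt\alpha)$, proves the claim. ∎

The scaling function is that of the spherical spin glass [1]. The time-translation invariance assumed in [11] therefore holds after successful retrieval, where correlations relax at rate at least $z_{r_+}-2>0$. It fails on the spin-glass branch.

## 5 Basins of attraction

We prove Theorem 1(d). Throughout, $T<T_R$.

**The two basins are open.** We have $\mathcal F\to f(m_\infty)$. This follows from Lemma 1, except when $T=0$ and $m_\infty=0$. In that case $z=-2\mathcal F+um^4/2$ converges. Its limit is 2, because $\Gamma\sim Dg(2t)$, and so $\mathcal F\to-1=f(0)$.

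Thus $m_0\notin Z$ exactly when $\mathcal F<f(m_-)$ at some time. After that time, (13) prevents $m$ from crossing $m_-$. The sets $\{m_\infty=0\}$ and $\{m_\infty=m_+\}$ are therefore open. The first contains all weak cues and the second contains $(m_\sharp,1]$. Hence $Z$ is a nonempty compact subset of $(0,1)$, and $m_\infty$ is constant on each component of its complement.

**The saddle has one unstable direction.** System (4) is a polynomial vector field on the hypersurface $|y|^2+\int v\,d\rho=1$ in $\ell^2\times C(\operatorname{supp}\rho)$. Let $r=r_-$ and $b=1/r$, and let $(y_*,v_*)$ be the limit in (14). The linearization there is
$$(y',v')\mapsto\big((\Delta+3bP-z_r)y'-z'y_*,\ \ 2(\lambda-z_r)v'-2z'v_*\big),$$
where $z'$ is a linear functional of $(y',v')$. It is a finite-rank perturbation of $(\Delta-z_r)\oplus2(\lambda-z_r)$. Its spectrum outside $(-\infty,2-z_r]$ therefore consists of isolated eigenvalues.

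For $\tau>0$ it is symmetric on the tangent space, for the inner product with squared norm $|y'|^2+\int v'^2/(4v_*)\,d\rho$. Its quadratic form is minus the Hessian of $\mathcal F$:
$$\langle y',(\Delta+3bP-z_r)y'\rangle-\int\frac{(z_r-\lambda)v'^2}{2v_*}\,d\rho .$$
This form is negative definite on $\{y_0'=0\}$. It is positive on the tangent to the curve of states $r\mapsto\big((M_rr^k)_k,\ \tau/(z_r-\lambda)\big)$, because $\mathcal F=f$ along that curve and $f''(m_-)<0$. So there is exactly one nonnegative eigenvalue, and it is simple and positive. The eigenvalue equation shows that its $v'$ is continuous.

For $\tau=0$ we have $v_*=0$, and $v'$ decays autonomously. The same argument applies on $\{v'=0\}$.

**$Z$ is finite.** We use the stable manifold theorem in Banach spaces, in the form obtained from the implicit function theorem [13]. The local stable manifold of a hyperbolic zero of an analytic vector field is analytic, and depends analytically on parameters. Here it is a hypersurface $\{\Psi=0\}$ with $d\Psi\neq0$.

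An orbit that starts close enough to the saddle, but off this hypersurface, leaves a fixed neighbourhood near the unstable curve. There $\mathcal F<f(m_-)$, so the orbit cannot converge to the saddle later. Near any of its points, $Z$ is therefore the zero set of the analytic function
$$m_0\mapsto\Psi\big(y(t_0),v(t_0)\big), \tag{22}$$
with $t_0$ large and fixed. The accumulation points of $Z$ then form an open and closed subset of $(0,1)$. This subset omits the weak cues, so it is empty. Since $Z$ is compact, it is finite.

**Zero temperature.** Let $T=0$, so that $\beta=uw_0^2/(|w|^2+\kappa K)$. Write $\beta'=-\partial\beta/\partial\kappa$. Let $\tilde w$ solve the linear equation in (16), with the same $\beta(\cdot)$, starting from $\tilde w(s)=\delta_0$. Differentiation gives
$$\frac{\beta'(t)}{\beta(t)}=\frac{K(t)}{\Gamma(t)}+\int_0^tk(t,s)\beta'(s)\,ds,\qquad k(t,s)=2w_0(s)\Big(\frac{\tilde w_0(t)}{w_0(t)}-\frac{\langle w(t),\tilde w(t)\rangle}{\Gamma(t)}\Big). \tag{23}$$
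As in Karlin and McGregor [14], the minors $\tilde w_iw_j-\tilde w_jw_i$ with $i<j$ solve a linear system with nonnegative off-diagonal coefficients. They are nonnegative at time $s$, and hence at all later times. Taking $i=0$ shows that $k\ge0$.

It follows that $\beta'>0$, so $m(t)$ increases with $m_0$. Thus $Z$ is an interval. Being finite, it is a single point $m_c$.

On the critical orbit, (14) gives $k(s+t,s)\to k_*(t)=2\big(g_b(t)-(1-r^2)\big)$, locally uniformly in $t$. By (2) and (3),
$$b\int_0^\infty k_*(t)\,dt=\frac{2r^2}{1-r^2}>1,$$
since $r_-^2>1/3$ at $T=0$. By (23) there is a fixed $t_1$ such that $\beta'(t)>\min_{[t-t_1,t]}\beta'$ for all large $t$. So $\beta'$ does not tend to zero. Variations tangent to the stable manifold do tend to zero. Hence $m_c$ is a simple zero of (22).

**Low temperature.** A simple zero persists, and is locally unique, for small $T$. The description of $Z$ by (22) also persists. Indeed, $v\ge c\tau$ and $\int v\,d\rho\le1$ make the entropy term in $\mathcal F$ of order $\tau\ln(1/\tau)$. So the inequality $\mathcal F<f(m_-)$ at the exit remains true.

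For small $T$, the sets $Z$ lie in a fixed compact subinterval of $(0,1)$, by Sections 4.2 and 4.3. Every point of this interval other than $m_c$ reaches $\mathcal F<f(m_-)$ in finite time at $T=0$. That condition is open in $(m_0,T)$. By compactness, $Z$ has no other points for small $T$. ∎

## 6 The finite network

For a cue, let $n$ be the component of $x(0)$ orthogonal to $e_1$. In probability, for every continuous $\varphi$,
$$\max_\mu|\langle e_\mu,\varphi(A)n\rangle|\to0,\qquad\langle n,\varphi(A)n\rangle\to(1-m_0^2)\int\varphi\,d\rho. \tag{24}$$
To see this, replace $A$ by $\gamma(J-(1+\alpha)I)$, at a cost $o(1)$ in norm. The law of the other patterns is invariant under rotations fixing $e_1$. We may therefore take the direction of $n$ to be uniform in $e_1^\perp$, conditionally on all the patterns. Concentration on the sphere and (R3) give (24).

Passing to subsequences, we fix a realization satisfying (R1)–(R3) and, for a cue, (24).

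**Lemma 4.** *Fix $\ell,\varepsilon>0$. Let $X$ solve (8) with $X(0)=x(0)$ and $v(0)=0$.*

*(i) There is $c>0$ such that, for large $N$ and every $x(0)$,*
$$\mathbb P\Big(\sup_{t\le\ell}\max_\mu|\langle e_\mu,x(t)-X(t)\rangle|>\varepsilon\Big)\le e^{-cN}.$$

*(ii) For a cue, $\sup_{t\le\ell}\max_\mu|\langle e_\mu,X(t)\rangle-m(t)\delta_{\mu1}|\to0$. Moreover $\langle x(t),x(s)\rangle\to C(t,s)$ in probability.*

*Proof.* (i) Using the deterministic multiplier of (8), set
$$U(t,s)=e^{(t-s)A-\int_s^tz},\qquad\eta(t)=\int_0^tU(t,s)\,dW(s).$$
This is a centred Gaussian vector with covariance $v(t,A)/N$, where $v(t,\cdot)$ is extended to real $\lambda$ by its equation. Since $|z|\le C$, these functions form a precompact family on bounded intervals. So (R3) applies to them uniformly.

Fix $\delta>0$. By Gaussian concentration, outside an event of probability $e^{-cN}$ we have $|\eta|\le C$ and
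$$\max_\mu|\langle e_\mu,\eta\rangle|+|\langle AX,\eta\rangle|+\Big|\langle\eta,A\eta\rangle-\int\lambda v\,d\rho\Big|\le\delta\quad\text{on }[0,\ell].$$
Uniformity in time follows by using a fine fixed grid. On a cell of length $\delta'$, the oscillation of $W$ is at most $C\sqrt{\delta'}$, except with exponentially small probability.

The martingale part of $W'$ is continuous and has total quadratic variation $O(1/N)$. Such a martingale satisfies a dimension-free Gaussian tail bound [15]. Hence also $\sup_{t\le\ell}|W'|\le\delta$, except with probability $e^{-cN}$.

By (6), $X+\eta$ now solves the integral form of (1) up to an error $C\delta$. The drift is Lipschitz on bounded sets, uniformly in $N$. Gronwall's inequality gives $|x-X-\eta|\le C_\ell\delta$, which proves (i).

(ii) Now build $U$ from the multiplier of (4). Duhamel's formula writes the solution of (4) as $y(t)=\varphi_t(\Delta)\delta_0$, where
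$$\varphi_t(\lambda)=m_0e^{\lambda t-\int_0^tz}+u\int_0^tm(s)^3e^{\lambda(t-s)-\int_s^tz}\,ds .$$
With $v$ also taken from (4), put
$$\hat X(t)=\varphi_t(A)e_1+U(t,0)n,\qquad\hat v(t)=v(t)-(1-m_0^2)e^{2\lambda t-2\int_0^tz}.$$
By (R2) and (24), the overlaps of $\hat X$ are $m(t)\delta_{\mu1}+o(1)$, and the multiplier of $(\hat X,\hat v)$ is $z(t)+o(1)$. So this pair satisfies (8) and its initial condition up to $o(1)$. Gronwall's inequality proves the first claim.

For the second, expand $\langle\hat X(t)+\eta(t),\hat X(s)+\eta(s)\rangle$. Conditions (R2), (R3), (24) and Gaussian concentration give (5). ∎

*Proof of Theorem 2.* Let $m_*=m_\infty$ in part (a) and $m_*=0$ in part (b). Let $d$ be as in Lemma 2, and take $\varepsilon$ small. We claim that there is a nonrandom $\ell\ge2$ such that, for large $N$, every solution of (8) satisfies
$$d(X)\le2\varepsilon\ \text{ on }[0,\ell]\quad\Longrightarrow\quad d(X)<\varepsilon/2\ \text{ on }[\ell,\infty). \tag{25}$$
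In part (b), we claim the conclusion without the hypothesis.

Suppose not. A diagonal choice gives counterexamples with $\ell,N\to\infty$ that satisfy (R1) and (R2). By (10), there are times in $[1,\ell]$ at which $\mathcal D\to0$. Apply Lemma 1 along a subsequence.

- If $T>T_R$, case (i) of that lemma is impossible.
- If $m_*=0$ and $d\le2\varepsilon$, case (i) is also impossible, because it requires $u\bar m^2>1$.
- If $m_*=m_+$ and $d\le2\varepsilon$, all overlaps but the first vanish, and $\bar m=m_+$.

In each case $d(X)\to0$ and $\mathcal F\to f(m_*)$ at these times. Since $\mathcal F$ decreases, Lemma 2 prevents $d(X)$ from reaching $\varepsilon/2$ afterwards. This contradiction proves the claim.

For (b), restart the process at time $t-\ell$. Combine the claim with Lemma 4(i) on an interval of length $\ell+1$.

For (a), choose $t_0$ such that $|m(t)-m_*|<\varepsilon/2$ for $t\ge t_0$. Put $I_j=[t_0+j\ell,\,t_0+(j+1)\ell]$. By Lemma 4, with probability tending to one, the overlaps are within $\varepsilon/2$ of $m(t)\delta_{\mu1}$ up to time $t_0+\ell$. In particular $d(x)\le\varepsilon$ on $I_0$.

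Restart the flow from $x(t_0+j\ell)$ with $v=0$. By the Markov property and Lemma 4(i), its overlaps stay within $\varepsilon/2$ of those of $x$ on $I_j\cup I_{j+1}$, except with probability $e^{-cN}$. Outside this event, (25) carries the bound $d(x)\le\varepsilon$ from $I_j$ to $I_{j+1}$. A union bound over $j\le e^{cN/2}$ proves (a), after renaming $\varepsilon$ and $c$. ∎

## 7 Conclusions

In the spherical Hopfield model the dynamical and static capacities coincide at every temperature. The basin does not shrink to the pattern at capacity: on the line $T=T_R$ itself, the macroscopic dynamics still retrieves every cue above $m_\sharp<1$. Successful retrieval ends in a stationary state, while failed retrieval below the spin-glass temperature ages.

We have proved that the critical cue is unique only at low temperature. Elsewhere below $T_R$ we have shown that there are finitely many critical cues, all at most $m_\sharp$. We expect uniqueness there too, but have no proof.
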